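\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}

\title{Sharp Conditions for Exact Relaxation of Tensor Group Sparsity\\ in Layered Tensor Decomposition}
\author{Claude}
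\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor group sparsity regularization (TGSR) expresses the tubal rank as the number of nonzero lateral slices in an orthogonal factorization. It underlies the layered tensor decomposition (LTD) model for hyperspectral anomaly detection. Yu, Dai and Bai proved that a capped relaxation of TGSR keeps the global minimizers and the optimal value when the tensor is fixed, the capping parameter $\nu$ is small enough, and the penalty dominates $x/\nu$ below the cap. We replace this sufficient condition by necessary and sufficient ones. For each capped penalty that exceeds $(x/\nu)^2$ on $(0,\nu)$, the relaxation is exact if and only if $\nu$ is at most the smallest norm of a nonzero singular tube. For tubal rank $N$, this enlarges the known range by a factor of up to $\sqrt N$. We also determine all penalties that are exact under a given lower bound on that norm. For capped concave penalties we classify the spurious local minimizers, and we prove that a continuous penalty $\psi$ never has any if and only if $\psi(\sqrt{\cdot})$ is strictly concave. Finally, we obtain the optimal threshold for an arbitrary loss or constraint, and explicit data-independent conditions under which the relaxation is exact for the complete LTD model.
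\end{abstract}

\section{Introduction}
A hyperspectral image records a spectrum at every pixel of a scene and is naturally stored as a third order tensor. In hyperspectral anomaly detection (HAD), this tensor is separated into a low rank background and a small set of anomalous pixels. To avoid large singular value decompositions, one can factorize the background, count the nonzero groups in a factor, and relax the count to a continuous penalty. Such a relaxation is called exact if it changes neither the optimal value nor the global minimizers. Earlier work on exactness consists of vector based, matrix based and tensor based results.

Among the vector based results, Pan and Chen \cite{PC21} showed that capped folded concave penalties are exact for a convexly constrained group sparse problem when the capping parameter is small. For $\ell_0$ regularized least squares, Soubies, Blanc-F\'eraud and Aubert \cite{SBA17} obtained necessary and sufficient conditions on the penalty and identified the continuous exact $\ell_0$ (CEL0) function as the lower limit of the admissible class. These models contain no unknown orthogonal factor, which can move energy between groups without changing the fit.

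For matrices, Fan et al.\ \cite{FDCU19} related the column sparsity of two factors to the rank and to Schatten quasi-norms. Yu, Bai and Zhang \cite{YBZ24} studied capped relaxations of a flexible group sparse model. Li, Bian and Toh \cite{LBT23,LBT26} gave sufficient conditions under which relaxations of two-factor models preserve global minimizers and strong stationary points.

For tensors, Yu, Dai and Bai \cite{YDB25} introduced the layered tensor decomposition (LTD) model for HAD. They proved that the tubal rank is the optimal value of a tensor group sparsity regularization (TGSR) problem with one orthogonal factor. Their main theorem \cite[Theorem 3]{YDB25} is the closest result to ours. It states that, for a fixed tensor, capped penalties dominating $x/\nu$ below the cap are exact for all $\nu$ smaller than some $\bar\nu>0$. More recently, Yu, Dai and Zhang \cite{YDZ26} treated two unconstrained tensor factors and compared the relaxed optimal value with a tensor Schatten quasi-norm. To our knowledge, \cite[Theorem 3]{YDB25} is still the best exactness result for the orthogonal factorization.

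That theorem leaves three gaps. First, its conditions are only sufficient, so neither the true range of $\nu$ nor the true class of penalties is known. Second, it gives no information on local minimizers. Third, $\bar\nu$ depends on the tensor being factorized, which is an unknown in LTD, so the theorem does not cover the model that is actually solved.

To close these gaps, we use the fact that the squared norms of the lateral slices range over a permutohedron. This is a consequence of the Schur--Horn theorem. It is the finite t-product counterpart of the majorization theory of subband variances that Akkarakaran and Vaidyanathan \cite{AV01} developed for orthonormal filter banks, and we regard it as a tool. Our contributions are the following.
\begin{itemize}
\item[(1)] We find the optimal threshold for the capping parameter, for a larger class of penalties than in \cite{YDB25}. We also find it under every weaker power growth condition, and under no growth condition (Theorem \ref{thm:main}).
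\item[(2)] We characterize all exact penalties, without assuming continuity, monotonicity or concavity (Theorem \ref{thm:all}).
\item[(3)] We classify the spurious local minimizers of capped concave penalties, and we characterize the continuous penalties that never have any (Theorem \ref{thm:local}).
\item[(4)] We extend the optimal threshold to arbitrary losses and constraints (Theorem \ref{thm:loss}), and we prove exactness for the complete LTD model under explicit data-independent conditions (Theorem \ref{thm:ltd}).
\end{itemize}
Closed-form examples compare the new thresholds with the known one.

\section{Preliminaries}
This section collects the notation and the classical results that we use. The basic symbols are listed in Table \ref{tab:notation}.

\begin{table}[htbp]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabularx}{\textwidth}{p{3cm}X}
\toprule
Symbol & Meaning\\
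\midrule
$[r]$, $\bm e_i$ & the set $\{1,\dots,r\}$, the $i$-th standard basis vector\\
$\|\cdot\|$, $A^H$ & the Frobenius norm, the conjugate transpose of a matrix\\
$\|\bm y\|_0$ & the number of nonzero entries of $\bm y$\\
$\bar X^{(k)}$ & the $k$-th frontal slice of $\operatorname{fft}(\X,[\,],3)$, called a Fourier slice\\
$\bm y(\Z)$ & the vector $(\|\Z(:,j,:)\|^2)_{j\in[r]}$, for $\Z\in\R^{n_2\times r\times b}$\\
$\|\Z\|_{F,0}$ & the number of nonzero lateral slices of $\Z$\\
$\|\Z\|_{F,1}^\psi$ & $\sum_{j=1}^r\psi(\|\Z(:,j,:)\|)$\\
$\|\E\|_{11\phi}$ & $\sum_{i,j}\min\{\|\E(i,j,:)\|,1\}$\\
$\Pi(\bm a)$ & the permutohedron, i.e., the convex hull of all permutations of $\bm a$\\
$\delta_{\mathbb X}$ & the function equal to $0$ on $\mathbb X$ and to $+\infty$ elsewhere\\
\bottomrule
\end{tabularx}
\end{table}

A tensor $\X$ with $b$ frontal slices is real if and only if $\bar X^{(1)}$ is real and $\bar X^{(b+2-k)}$ is the complex conjugate of $\bar X^{(k)}$ for $2\le k\le b$. Parseval's identity reads $\|\X\|^2=b^{-1}\sum_k\|\bar X^{(k)}\|^2$.

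\begin{defi}[t-product \cite{KM11}]
For real tensors of compatible sizes, $\X*\Y$, $\X^T$ and $\I$ are the real tensors with Fourier slices $\bar X^{(k)}\bar Y^{(k)}$, $(\bar X^{(k)})^H$ and $I$, respectively. A tensor $\Q$ is orthogonal if $\Q^T*\Q=\Q*\Q^T=\I$.
\end{defi}

\begin{theorem}[T-SVD \cite{KM11}]
Every $\mL\in\R^{n_1\times n_2\times b}$ has a factorization $\mL=\U*\mS*\V^T$ into real tensors, where $\U$ and $\V$ are orthogonal and each $\bar S^{(k)}$ is diagonal, with the singular values of $\bar L^{(k)}$ in nonincreasing order.
\end{theorem}

\begin{defi}[singular tubes and tubal rank]
The norms of the singular tubes of $\mL$ are $\sigma_j(\mL)=\|\mS(j,j,:)\|=\big(b^{-1}\sum_k(\bar S^{(k)}_{jj})^2\big)^{1/2}$. They are nonincreasing in $j$, and $\sum_j\sigma_j(\mL)^2=\|\mL\|^2$. The tubal rank $\rank_t(\mL)$ is the number of nonzero $\sigma_j(\mL)$.
\end{defi}

\begin{theorem}[Schur--Horn \cite{Horn54,MOA11}]\label{thm:SH}
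The diagonal of a Hermitian matrix with eigenvalue vector $\bm a$ lies in $\Pi(\bm a)$. Every point of $\Pi(\bm a)$ is the diagonal of a real symmetric matrix with eigenvalue vector $\bm a$.
\end{theorem}

\begin{defi}[penalties and equivalence]
A penalty is any function $\psi:[0,\infty)\to\R$ with $\psi(0)=0$. For $\nu>0$ and $q\in(0,\infty]$, the class $\Psi_{\nu,q}$ consists of the penalties with
\[
(x/\nu)^q<\psi(x)<1\quad\text{for }0<x<\nu,\qquad \psi(x)=1\quad\text{for }x\ge\nu .
\]
For $q=\infty$, both the lower bound and $1/q$ are read as $0$. Two minimization problems are equivalent if they have the same infimum and the same set of global minimizers.
\end{defi}

The class $\Psi_{\nu,q}$ grows with $q$. It contains the CapLp function $\min\{(x/\nu)^p,1\}$ whenever $0<p<q$.

\section{A sharp theory of exact relaxation}
We first study the factorization of a fixed tensor, globally and then locally. Next we let the tensor vary, and finally we treat the LTD model. Throughout, $1\le r\le\min\{n_1,n_2\}$, $\D\in\R^{n_1\times r\times b}$ and $\Z\in\R^{n_2\times r\times b}$.

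\subsection{The optimal threshold}
Let $\mL\in\R^{n_1\times n_2\times b}$ have tubal rank $N$, where $1\le N\le r$. Write $\sigma_j=\sigma_j(\mL)$ and $\bm s=(\sigma_1^2,\dots,\sigma_r^2)$. The TGSR problem and its relaxation are
\[
\begin{array}{ll}
(P_0) & \min\big\{\|\Z\|_{F,0}:\ \mL=\D*\Z^T,\ \D^T*\D=\I\big\},\\[2pt]
(P_\psi) & \min\big\{\|\Z\|_{F,1}^\psi:\ \mL=\D*\Z^T,\ \D^T*\D=\I\big\}.
\end{array}
\]
For $0\le m\le r-1$, define
\begin{equation}\label{eq:d}
d_{m,q}(\mL)=
\begin{cases}
\big(\sum_{j>m}\sigma_j^q\big)^{1/q}, & 0<q\le2,\\[2pt]
(r-m)^{1/q-1/2}\big(\sum_{j>m}\sigma_j^2\big)^{1/2}, & 2\le q\le\infty .
\end{cases}
\end{equation}

\begin{lemma}\label{lem:poly}
As $(\D,\Z)$ ranges over the feasible set of $(P_0)$, the vector $\bm y(\Z)$ ranges over exactly $\Pi(\bm s)$. Moreover, for $J\subseteq[r]$ with $|J|=r-m\ge1$ and for $q\in(0,\infty]$,
\begin{equation}\label{eq:tail}
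\min_{\bm y\in\Pi(\bm s)}\big\|(\sqrt{y_j})_{j\in J}\big\|_q=d_{m,q}(\mL).
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:poly}.
\end{proof}

In particular, the optimal value of $(P_0)$ is $N$, as shown in \cite[Theorem 2]{YDB25}. Our first main result determines when the relaxation is exact.

\begin{theorem}\label{thm:main}
Let $\nu>0$.
\begin{itemize}
\item[(1)] For each $\psi\in\Psi_{\nu,2}$, problems $(P_0)$ and $(P_\psi)$ are equivalent if and only if $\nu\le\sigma_N$.
\item[(2)] Let $2\le q\le\infty$. Problems $(P_0)$ and $(P_\psi)$ are equivalent for every $\psi\in\Psi_{\nu,q}$ if and only if
\[
\nu\le\sigma_N\,(r-N+1)^{1/q-1/2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

\begin{remark}\label{rem:compare}
The penalties of \cite[Theorem 3]{YDB25} satisfy $x/\nu\le\psi(x)<1$ on $(0,\nu)$ and equal $1$ on $[\nu,\infty)$, so they belong to $\Psi_{\nu,2}$. By \eqref{eq:tail} with $q=2$, the constant constructed in \cite[Appendix C]{YDB25} is
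\begin{equation}\label{eq:old}
\bar\nu=\min_{n\in[N]}\frac1n\Big(\sum_{j>N-n}\sigma_j^2\Big)^{1/2}\in\Big[\frac{\sigma_N}{\sqrt N},\ \sigma_N\Big].
\end{equation}
The left endpoint is attained when $\sigma_1=\dots=\sigma_N$. Thus part (1) gains a factor of up to $\sqrt N$, and no further gain is possible for any tensor or any of these penalties. Part (2) with $q=\infty$ shows that for $\nu\le\sigma_N/\sqrt{r-N+1}$ the growth condition can be replaced by positivity.
\end{remark}

\subsection{Characterization of exact penalties}
We now drop every assumption on the shape of $\psi$. Fix $b\ge1$ and $\sigma>0$. Call a penalty \emph{$\sigma$-exact} if $(P_0)$ and $(P_\psi)$ are equivalent for all $n_1,n_2,r$ and all $\mL$ as above with $\sigma_N(\mL)\ge\sigma$.

\begin{theorem}\label{thm:all}
A penalty $\psi$ is $\sigma$-exact if and only if the following three conditions hold:
\begin{itemize}
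\item[(1)] $\psi(x)=1$ for $x\ge\sigma$;
\item[(2)] $\psi(x)\ge x^2/\sigma^2$ for $0<x<\sigma$;
\item[(3)] no nonempty finite sum of elements of $T_\psi=\{t\in(0,1):\psi(\sigma\sqrt t)=t\}$, with repetitions allowed, is an integer.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:all}.
\end{proof}

\begin{remark}
Condition (3) is void when the inequality in (2) is strict. Hence the pointwise infimum of the $\sigma$-exact penalties is the truncated quadratic $\min\{x^2/\sigma^2,1\}$, which itself fails (3). In particular, an exact penalty need not have a kink at the origin. The continuously differentiable function $1-\max\{1-x^2/\sigma^2,0\}^2$ is $\sigma$-exact.
\end{remark}

\subsection{Local minimizers}
A local minimizer of $(P_\psi)$ is called \emph{spurious} if it does not solve $(P_0)$, that is, if $\|\Z\|_{F,0}>N$. Put $g(t)=\psi(\sqrt t)$.

\begin{theorem}\label{thm:local}
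Fix $b\ge1$.
\begin{itemize}
\item[(1)] Let $\psi\in\Psi_{\nu,2}$, and let $g$ be strictly concave on $[0,\nu^2]$. A feasible pair with $\|\Z\|_{F,0}>N$ is a local minimizer of $(P_\psi)$ if and only if every nonzero lateral slice of $\Z$ has norm greater than $\nu$. For $N<M\le r$, a local minimizer with exactly $M$ nonzero slices exists if and only if $M\nu^2<\|\mL\|^2$.
\item[(2)] Let $\psi$ be a continuous penalty. Problem $(P_\psi)$ is free of spurious local minimizers for all $n_1,n_2,r$ and $\mL$ if and only if $g$ is strictly concave on $[0,\infty)$. In that case, every local minimizer is a global minimizer of both $(P_\psi)$ and $(P_0)$, and its vector $\bm y(\Z)$ is a permutation of $\bm s$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:local}.
\end{proof}

\begin{remark}
Part (1) covers CapLp for $0<p<2$. For penalties as in part (1) and for $r>N$, Theorems \ref{thm:main} and \ref{thm:local} show that the relaxation is both exact and free of spurious local minimizers if and only if
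\begin{equation}\label{eq:window}
\frac{\|\mL\|}{\sqrt{N+1}}\le\nu\le\sigma_N .
\end{equation}
This interval may be empty. Taking $n=N$ in \eqref{eq:old} gives $\bar\nu\le\|\mL\|/N$. Consequently, when $r>N\ge2$, spurious local minimizers exist for \emph{every} $\nu<\bar\nu$.
\end{remark}

\begin{remark}
A $\sigma$-exact penalty is eventually constant, so it never satisfies the condition in part (2). If the aim is to find one solution of $(P_0)$, the uncapped function $\psi(x)=x^p$ with $0<p<2$ needs no threshold: each of its local minimizers has exactly $\rank_t(\mL)$ nonzero slices.
\end{remark}

\subsection{Arbitrary losses and constraints}
In recovery problems the tensor $\mL$ is unknown. Let $f(\mL,Y)$ be any function with values in $(-\infty,+\infty]$, where $Y$ collects all further variables. Absorbing the regularization weight into $f$, consider
\[
\begin{array}{ll}
(Q_0) & \min\big\{f(\D*\Z^T,Y)+\|\Z\|_{F,0}:\ \D^T*\D=\I\big\},\\[2pt]
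(Q_\psi) & \min\big\{f(\D*\Z^T,Y)+\|\Z\|_{F,1}^\psi:\ \D^T*\D=\I\big\}.
\end{array}
\]

\begin{theorem}\label{thm:loss}
Suppose that $(Q_0)$ has a finite infimum $v$. For $q\in(0,\infty]$, set
\begin{equation}\label{eq:nuq}
\nu_q=\inf\left\{\frac{d_{m,q}(\mL)}{\big(v-f(\mL,Y)-m\big)^{1/q}}:\
\begin{array}{l}\rank_t(\mL)\le r,\ \ m\in\{0,\dots,r-1\},\\ f(\mL,Y)+m<v\end{array}\right\},
\end{equation}
with $\inf\emptyset=+\infty$. For $\nu>0$, problems $(Q_0)$ and $(Q_\psi)$ are equivalent for every $\psi\in\Psi_{\nu,q}$ if and only if $\nu\le\nu_q$.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

\begin{remark}
Let $f=\delta_{\mathbb L}$, where $\mathbb L$ is a set of tensors of tubal rank at most $r$, for instance those consistent with incomplete or noisy observations. Let $N\ge1$ be the least tubal rank in $\mathbb L$, and put $\Delta_n=\inf_{\mL\in\mathbb L}d_{N-n,2}(\mL)$. Then $\nu_2=\min_{n\in[N]}\Delta_n/\sqrt n$, whereas the construction in \cite{YDB25} leads to $\min_{n\in[N]}\Delta_n/n$.
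\end{remark}

\subsection{Exactness for the LTD model}
By Theorem \ref{thm:main}, no single $\nu$ makes $(P_\psi)$ exact for all $\mL$. Formula \eqref{eq:nuq} applies to LTD, but it involves the data. We now give conditions that involve only the image size and the regularization parameters.

The LTD model and its half-quadratic version \cite[(3.4) and (3.6)]{YDB25} have the forms
\begin{align}
&\min\ R(\mC,Y)+\lambda_4\|\Z\|_{F,1}^\psi+\lambda_5\|\E\|_{11\phi}
\quad\text{s.t. }\mC=\D*\Z^T+\E,\ \ \D^T*\D=\I,\label{eq:ltd}\\
&\min\ R(\mC,Y)+\lambda_4\|\Z\|_{F,1}^\psi+\lambda_5\|\E\|_{11\phi}+\frac{\lambda_6}{2}\|\mC-\D*\Z^T-\E\|^2
\quad\text{s.t. }\D^T*\D=\I.\label{eq:split}
\end{align}
Here $\mC,\E\in\R^{n_1\times n_2\times b}$ and $\lambda_4,\lambda_5,\lambda_6>0$. In \cite{YDB25}, the spectral term $R$ consists of the non-negative matrix factorization objective and its constraints, and it is the only term that contains the image. We allow any $R$ with values in $[0,+\infty]$ that is finite somewhere. The \emph{unrelaxed version} of either model has $\|\Z\|_{F,0}$ in place of $\|\Z\|_{F,1}^\psi$. Put
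\[
\alpha=\frac{\lambda_4}{\lambda_5\sqrt{n_1n_2}},\qquad \beta=\sqrt{\frac{2\lambda_4}{\lambda_6}} .
\]

\begin{theorem}\label{thm:ltd}
Let $\psi$ be a penalty.
\begin{itemize}
\item[(1)] Model \eqref{eq:ltd} is equivalent to its unrelaxed version for every $R$ if
\begin{equation}\label{eq:c1}
\psi(x)>x/\alpha\ \text{ on }(0,\alpha),\qquad\psi(x)=1\ \text{ on }[\alpha,\infty).
\end{equation}
When $\lambda_4\le n_1n_2\lambda_5$, this condition is also necessary.
\item[(2)] Model \eqref{eq:split} is equivalent to its unrelaxed version for every $R$ if
\begin{equation}\label{eq:c2}
\psi(x)>1-(1-x/\beta)^2\ \text{ on }(0,\beta),\qquad\psi(x)=1\ \text{ on }[\beta,\infty).
\end{equation}
When $\lambda_4\le n_1n_2\min\{\lambda_5,\lambda_5^2/(2\lambda_6)\}$, this condition is also necessary.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:ltd}.
\end{proof}

\begin{remark}
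Sufficiency applies to the model of \cite{YDB25} with every input image. Necessity refers to equivalence for every $R$, and we do not claim it for the particular spectral term of \cite{YDB25}. The lower bound in \eqref{eq:c2} is the normalized CEL0 function, and the scalar inequality behind it is due to Soubies et al.\ \cite{SBA17}. The orthogonality of $\D$ allows it to be applied slice by slice.
\end{remark}

\section{Examples}
This section evaluates the thresholds in closed form. No numerical experiments are involved.

\subsection{Comparison of thresholds}
Table \ref{tab:compare} lists four spectra with $\sigma_N=1$ and $r=N+3$. For the rapidly decaying spectrum, the constant \eqref{eq:old} already equals the optimal one. The gain appears when the smallest singular tubes cluster. In the last two rows the interval \eqref{eq:window} is nonempty, and it lies entirely outside the range certified in \cite{YDB25}.

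\begin{table}[htbp]
\centering
\caption{Thresholds for the capping parameter when $r=N+3$.}\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
$(\sigma_1,\dots,\sigma_N)$ & $\bar\nu$ of \cite{YDB25} & optimal, $q=2$ & optimal, $q=\infty$ & $\|\mL\|/\sqrt{N+1}$\\
\midrule
$(8,4,2,1)$ & $1$ & $1$ & $1/2$ & $\sqrt{17}$\\
$(2,1,1,1)$ & $1/\sqrt3$ & $1$ & $1/2$ & $\sqrt{7/5}$\\
$(1,1,1,1)$ & $1/2$ & $1$ & $1/2$ & $\sqrt{4/5}$\\
$(1,\dots,1)$, $N=100$ & $1/10$ & $1$ & $1/2$ & $\sqrt{100/101}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Parameter analysis}
Let $\psi$ be CapLp with $0<p<1$, as in \cite{YDB25}. Condition \eqref{eq:c1} then reads $\nu\le\alpha$. With $u=x/\beta$, condition \eqref{eq:c2} asks that $\nu\le\beta$ and $(\beta/\nu)^p>u^{1-p}(2-u)$ for all $u\in(0,1)$. The right-hand side is largest at $u=2(1-p)/(2-p)$, where it exceeds $1$. Hence \eqref{eq:c2} is the same as
\[
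\nu<\beta\,(1-p/2)^{2/p-1}(1-p)^{1-1/p},
\]
which is $\nu<27\beta/32$ for $p=1/2$.

For example, take $n_1=n_2=100$, $\lambda_4=0.5$ and $\lambda_5=\lambda_6=0.1$, values within the range used in \cite{YDB25}. Both side conditions of Theorem \ref{thm:ltd} hold. With $p=1/2$, model \eqref{eq:ltd} is exact for $\nu\le0.05$, and model \eqref{eq:split} is exact for $\nu<27\sqrt{10}/32\approx2.67$, whatever the image.

\section{Conclusion}
We have determined when the relaxation of TGSR is exact. The optimal threshold for the capping parameter is the smallest norm of a nonzero singular tube, and the truncated quadratic is the lower limit of the exact penalties. A small capping parameter creates spurious local minimizers, and strict concavity in the squared slice norm is precisely the property that excludes them for all tensors. The optimal threshold extends to arbitrary losses and constraints, and the complete LTD model is exact under explicit conditions on its parameters. These results concern global and local minimizers. They do not assert that proximal alternating minimization reaches such a point.

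\appendix
\numberwithin{lemma}{section}

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}
We first set up notation for all the appendices. Write $G(\bm y)=\sum_j\psi(\sqrt{y_j})$, so that $\|\Z\|_{F,1}^\psi=G(\bm y(\Z))$.

Let $K=\{1,\dots,\lfloor b/2\rfloor+1\}$. Call $k\in K$ a \emph{real frequency} if $k=1$ or $k=b/2+1$. Put $w_k=1/b$ at real frequencies and $w_k=2/b$ otherwise. For a feasible pair $(\D,\Z)$, define the positive semidefinite $r\times r$ matrices
\[
A_k=w_k(\bar Z^{(k)})^H\bar Z^{(k)},\qquad k\in K .
\]
They are real at real frequencies. Parseval's identity and conjugate symmetry give
\begin{equation}\label{eq:sum}
\bm y(\Z)=\sum_{k\in K}\diag(A_k).
\end{equation}

Let $Q_k$, $k\in K$, be unitary $r\times r$ matrices that are real at real frequencies. By conjugate symmetry they extend to the Fourier slices of a real orthogonal tensor $\Q$. The pair $(\D*\Q,\Z*\Q)$ is again feasible, depends continuously on the $Q_k$, and has $Q_k^HA_kQ_k$ in place of $A_k$. We call this operation a \emph{rotation}.

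\begin{proof}
The feasible set is nonempty, since the T-SVD provides $\D=\U(:,1{:}r,:)$ and $\Z=\mL^T*\D$. For any feasible pair, $\bar L^{(k)}=\bar D^{(k)}(\bar Z^{(k)})^H$ and $\bar D^{(k)}$ has orthonormal columns. Thus $(\bar L^{(k)})^H\bar L^{(k)}=\bar Z^{(k)}(\bar Z^{(k)})^H$, and the eigenvalues of $A_k$ in nonincreasing order are $\bm a_k=w_k\big((\bar S^{(k)}_{jj})^2\big)_{j\in[r]}$. In particular,
\begin{equation}\label{eq:eig}
\sum_{k\in K}\bm a_k=\bm s,\qquad \rank(A_k)\le N .
\end{equation}

By \eqref{eq:sum} and Theorem \ref{thm:SH}, $\bm y(\Z)$ lies in the Minkowski sum $\sum_k\Pi(\bm a_k)$. Conversely, Theorem \ref{thm:SH} shows that any point of $\Pi(\bm a_k)$ equals $\diag(Q_k^HA_kQ_k)$ for some unitary $Q_k$, which can be taken real when $A_k$ is real. So every point of the Minkowski sum is reached by a rotation.

For nonincreasing $\bm a$, the rearrangement inequality shows that the support function of $\Pi(\bm a)$ is $\bm c\mapsto\langle\bm a,\bm c^\downarrow\rangle$, where $\bm c^\downarrow$ is the nonincreasing rearrangement of $\bm c$. This expression is additive in $\bm a$. Hence $\sum_k\Pi(\bm a_k)=\Pi(\bm s)$, which proves the first assertion.

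For \eqref{eq:tail}, we may assume by symmetry that $J=\{m+1,\dots,r\}$. If $q\le2$, the function $\bm y\mapsto\sum_{j\in J}y_j^{q/2}$ is concave. Its minimum over $\Pi(\bm s)$ is therefore attained at a permutation of $\bm s$, and the best permutation is $\bm s$ itself. If $q\ge2$, H\"older's inequality and the case $q=2$ give
\[
\big\|(\sqrt{y_j})_{j\in J}\big\|_q\ge(r-m)^{1/q-1/2}\big\|(\sqrt{y_j})_{j\in J}\big\|_2\ge d_{m,q}(\mL).
\]
Equality holds for the vector obtained from $\bm s$ by replacing the entries in $J$ with their mean. This vector is an average of permutations of $\bm s$, so it lies in $\Pi(\bm s)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:loss}}\label{app:main}
We prove the general statement first. The separation of the slices into large and small ones follows \cite{PC21,YDB25}. The sharp estimate of the small ones and the converse come from Lemma \ref{lem:poly}.

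\begin{proof}[Proof of Theorem \ref{thm:loss}]
Denote the two objective functions by $F_0$ and $F_\psi$.

$(i)$ Let $\nu\le\nu_q$ and $\psi\in\Psi_{\nu,q}$. Then $F_\psi\le F_0$ everywhere. Take a feasible point at which $f$ is finite, and put
\[
\mL=\D*\Z^T,\quad\bm y=\bm y(\Z),\quad J=\{j:y_j<\nu^2\},\quad m=r-|J|,\quad h=v-f(\mL,Y)-m .
\]
Note that $\rank_t(\mL)\le r$ and
\begin{equation}\label{eq:gap}
F_\psi-v=\sum_{j\in J}\psi(\sqrt{y_j})-h .
\end{equation}

Case 1. $y_j=0$ for all $j\in J$. Then $F_\psi=F_0\ge v$.

Case 2. $y_j>0$ for some $j\in J$. We show that $F_\psi>v$, and hence $F_0>v$. If $h\le0$, this follows from \eqref{eq:gap}, because $\psi$ is positive on $(0,\nu)$. If $h>0$, then $(\mL,Y,m)$ is admissible in \eqref{eq:nuq}, and \eqref{eq:tail} gives
\[
\big\|(\sqrt{y_j})_{j\in J}\big\|_q\ge d_{m,q}(\mL)\ge\nu h^{1/q}.
\]
For $q=\infty$ this contradicts the definition of $J$, so $h>0$ cannot occur. For $q<\infty$ it yields
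\[
\sum_{j\in J}\psi(\sqrt{y_j})>\nu^{-q}\sum_{j\in J}y_j^{q/2}\ge h,
\]
and \eqref{eq:gap} again gives $F_\psi>v$.

Thus $v\le F_\psi\le F_0$ on the feasible set, so both infima equal $v$. A minimizer of either problem falls under Case 1, where the objectives agree. The two problems are therefore equivalent.

$(ii)$ Let $\nu>\nu_q$. There is a triple $(\mL,Y,m)$ admissible in \eqref{eq:nuq} such that $d_{m,q}(\mL)<\nu h^{1/q}$, where $h=v-f(\mL,Y)-m>0$. Here $\mL\ne0$, because $f(0,Y)\ge v$. Both sides of the inequality are continuous in the exponent on $(0,\infty]$, so $d_{m,p}(\mL)<\nu h^{1/p}$ for some finite $p\in(0,q)$.

Take $\psi(x)=\min\{(x/\nu)^p,1\}$, which lies in $\Psi_{\nu,q}$. Choose a factorization of $\mL$ that attains \eqref{eq:tail} for the exponent $p$. At this point,
\[
F_\psi\le f(\mL,Y)+m+\big(d_{m,p}(\mL)/\nu\big)^p<v .
\]
Hence the two problems are not equivalent.
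\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:loss} with $f=\delta_{\{\mL\}}$, so that $v=N$ and the admissible $m$ are $0,\dots,N-1$. For $2\le q\le\infty$,
\[
\frac{d_{m,q}(\mL)}{(N-m)^{1/q}}\ge\sigma_N\Big(\frac{r-m}{N-m}\Big)^{1/q-1/2}\ge\sigma_N(r-N+1)^{1/q-1/2}.
\]
The first inequality uses $\sum_{j>m}\sigma_j^2\ge(N-m)\sigma_N^2$. The second uses $(r-m)/(N-m)\le r-N+1$ and $1/q\le1/2$. Both are equalities for $m=N-1$. This proves part (2), and the case $q=2$ gives sufficiency in part (1).

If $\nu>\sigma_N$, then every $\psi\in\Psi_{\nu,2}$ satisfies $G(\bm s)\le N-1+\psi(\sigma_N)<N$. The optimal values therefore differ, which proves necessity in part (1).
\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}
By Lemma \ref{lem:poly}, equivalence of $(P_0)$ and $(P_\psi)$ means that, for all $\bm y\in\Pi(\bm s)$,
\begin{equation}\label{eq:equiv}
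G(\bm y)=N\ \text{ if }\|\bm y\|_0=N,\qquad G(\bm y)>N\ \text{ if }\|\bm y\|_0>N .
\end{equation}
Every nonzero, nonnegative and nonincreasing $\bm s\in\R^r$ occurs. Indeed, take $n_1=n_2=r$, let the first frontal slice of $\mL$ be diagonal with entries $\sqrt{s_j}$, and let the other frontal slices vanish.

\begin{proof}
$(i)$ Assume (1)--(3). Let $\sigma_N\ge\sigma$ and $\bm y\in\Pi(\bm s)$.

Case 1. $\|\bm y\|_0=N$. Let $y_i>0$. Apply \eqref{eq:tail} with $q=2$ and $m=N-1$ to the set formed by $i$ and the zero coordinates. This gives $y_i\ge\sigma_N^2\ge\sigma^2$. Hence $G(\bm y)=N$ by (1).

Case 2. $\|\bm y\|_0>N$. Put $J=\{j:y_j<\sigma^2\}$, $m=r-|J|$ and $t_j=y_j/\sigma^2$. If $m\ge N$, then $G(\bm y)>N$, because $\psi$ is positive on $(0,\infty)$. If $m<N$, then (1), (2) and \eqref{eq:tail} give
\[
G(\bm y)\ge m+\sum_{j\in J}t_j\ge m+(N-m)=N .
\]
Equality would force $\sum_{j\in J}t_j=N-m\ge1$, with every nonzero term in $T_\psi$. This is excluded by (3).

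Thus \eqref{eq:equiv} holds.

$(ii)$ Assume that $\psi$ is $\sigma$-exact. Taking $r=N=1$ and $\bm s=(x^2)$ with $x\ge\sigma$ gives (1).

Suppose that (2) fails, so that $\psi(x)<t:=x^2/\sigma^2$ for some $x\in(0,\sigma)$. Choose $r$ so large that $rt\ge1$ and $r\psi(x)<rt-1$, and put $N=\lfloor rt\rfloor$. Let $\bm s$ have $N$ entries equal to $rx^2/N\ge\sigma^2$, followed by zeros. The vector $\bm y=(x^2,\dots,x^2)$ is the average of all permutations of $\bm s$, and $G(\bm y)=r\psi(x)<N$. This contradicts \eqref{eq:equiv}.

Suppose that (3) fails, so that $t_1+\dots+t_r=N$ for some $t_j\in T_\psi$ and some integer $N$. Then $1\le N<r$. Let $\bm s$ have $N$ entries equal to $\sigma^2$, followed by zeros. The vertices of $\{\bm t\in[0,1]^r:\sum_jt_j=N\}$ are the $0/1$ vectors with $N$ ones, so $\bm y=\sigma^2(t_1,\dots,t_r)$ lies in $\Pi(\bm s)$. Now $\|\bm y\|_0=r>N$ and $G(\bm y)=N$, which again contradicts \eqref{eq:equiv}.
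\end{proof}

\section{Proof of Theorem \ref{thm:local}}\label{app:local}
We test local optimality with plane rotations. This is a classical device for isospectral problems; see Brockett \cite{Bro91} for linear functions of the diagonal, and Chen and Li \cite{CL24} for local versions of the Schur--Horn theorem.

\begin{lemma}\label{lem:rot}
Let $g$ be concave on $[0,\infty)$, let $(\D,\Z)$ be a local minimizer of $(P_\psi)$, and put $\bm y=\bm y(\Z)$. Suppose that $y_i>0$ and that $g$ is strictly concave on $[0,y_i]$. Then the following hold for every $k\in K$.
\begin{itemize}
\item[(a)] $(A_k)_{ij}=0$ for all $j\ne i$.
\item[(b)] Let $A_k\bm v=\mu\bm v$, where $\bm v$ is a unit vector supported on $\{j\ne i:y_j\ge y_i\}$ and is real if $k$ is a real frequency. Then $\mu\ge(A_k)_{ii}$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $A=A_k$. For a unit vector $\bm v$ with $v_i=0$, let $Q(\theta)$ be the unitary matrix that fixes $\{\bm e_i,\bm v\}^\perp$ pointwise and satisfies
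\[
Q(\theta)\bm e_i=\cos\theta\,\bm e_i+\sin\theta\,\bm v,\qquad Q(\theta)\bm v=-\sin\theta\,\bm e_i+\cos\theta\,\bm v .
\]
We rotate by $Q(\theta)$ at frequency $k$ and by the identity at the other frequencies in $K$. The resulting feasible pairs tend to $(\D,\Z)$ as $\theta\to0$.

(a) Suppose that $A_{ij}\ne0$. Take $\bm v=\omega\bm e_j$ with $\omega=|A_{ij}|/A_{ij}$, which is real at a real frequency. The $(i,i)$ entry of $Q(\theta)^HAQ(\theta)$ is
\[
A_{ii}\cos^2\theta+A_{jj}\sin^2\theta+|A_{ij}|\sin2\theta,
\]
and its derivative at $\theta=0$ is nonzero. The trace and the diagonal entries outside $\{i,j\}$ do not change. Hence, for all small $\varepsilon>0$, both vectors $\bm y^\pm=\bm y\pm\varepsilon(\bm e_i-\bm e_j)$ are attained at nearby feasible pairs.

The function $g$ is concave and is not affine on $[y_i-\varepsilon,y_i+\varepsilon]$. Therefore
\[
g(y_i+\varepsilon)+g(y_i-\varepsilon)<2g(y_i),\qquad g(y_j+\varepsilon)+g(y_j-\varepsilon)\le2g(y_j).
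\]
It follows that $G(\bm y^+)+G(\bm y^-)<2G(\bm y)$, which contradicts local minimality.

(b) By (a), $A\bm e_i=A_{ii}\bm e_i$. With $\bm u=\cos\theta\,\bm e_i-\sin\theta\,\bm v$, we thus have
\[
Q(\theta)^HAQ(\theta)=A+(A_{ii}-\mu)(\bm u\bm u^H-\bm e_i\bm e_i^H).
\]
Suppose that $\mu<A_{ii}$, and put $\varepsilon=(A_{ii}-\mu)\sin^2\theta$ for a small $\theta\ne0$. The rotation lowers $y_i$ by $\varepsilon$ and raises $y_j$ by $\varepsilon|v_j|^2$ for $j\ne i$.

Let $\gamma$ be the left derivative of $g$ at $y_i$. Strict concavity gives $g(y_i-\varepsilon)-g(y_i)<-\gamma\varepsilon$. Since $v_j\ne0$ implies $y_j\ge y_i$, concavity gives $g(y_j+\varepsilon|v_j|^2)-g(y_j)\le\gamma\varepsilon|v_j|^2$. Adding these inequalities and using $\sum_j|v_j|^2=1$, we see that $G$ strictly decreases. This again contradicts local minimality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
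$(1)$ On $[0,\nu^2]$, the function $g$ is concave and has its maximum at $\nu^2$, so it is increasing there. It is continuous at $\nu^2$ and constant afterwards. Hence $g$ is concave on $[0,\infty)$.

Let $(\D,\Z)$ be feasible, put $\bm y=\bm y(\Z)$ and $\Gamma=\{j:y_j>0\}$, and assume $|\Gamma|>N$. If $y_j>\nu^2$ for all $j\in\Gamma$, then these inequalities persist at nearby pairs. The objective there is at least $|\Gamma|=G(\bm y)$, so $(\D,\Z)$ is a local minimizer.

Conversely, let $(\D,\Z)$ be a local minimizer. Choose $i\in\Gamma$ with $y_i$ smallest, and suppose that $y_i\le\nu^2$. Then Lemma \ref{lem:rot} applies to $i$. By \eqref{eq:sum}, $(A_k)_{ii}>0$ for some $k$. The matrix $A_k$ vanishes outside $\Gamma\times\Gamma$ and has rank at most $N<|\Gamma|$. It therefore has a unit null vector $\bm v$ supported on $\Gamma$, which can be taken real if $A_k$ is real. Lemma \ref{lem:rot}(a) gives $0=(A_k\bm v)_i=(A_k)_{ii}v_i$, so $v_i=0$. Lemma \ref{lem:rot}(b) with $\mu=0$ now gives $(A_k)_{ii}\le0$, a contradiction. This proves the first assertion.

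If a local minimizer has $M>N$ nonzero slices, then $\|\mL\|^2=\sum_jy_j>M\nu^2$. Conversely, suppose that $N<M\le r$ and $M\nu^2<\|\mL\|^2$. Averaging the first $M$ entries of $\bm s$ gives a point of $\Pi(\bm s)$ with $M$ entries equal to $\|\mL\|^2/M>\nu^2$ and all others zero. By Lemma \ref{lem:poly}, it is attained at a feasible pair, and that pair is a local minimizer.

$(2)$ Let $g$ be strictly concave, and let $(\D,\Z)$ be a local minimizer with $\bm y=\bm y(\Z)$. Lemma \ref{lem:rot} applies to every $i$ with $y_i>0$. If $y_i=0$, then the $i$-th row and column of every $A_k$ vanish. Hence all $A_k$ are diagonal by part (a). Part (b) with $\bm v=\bm e_j$ shows that $y_j\ge y_i>0$ implies $(A_k)_{jj}\ge(A_k)_{ii}$ for every $k$, and this inequality is trivial when $y_i=0$.

A permutation that sorts $\bm y$ therefore sorts every $\diag(A_k)$ into $\bm a_k$. By \eqref{eq:sum} and \eqref{eq:eig}, $\bm y$ is a permutation of $\bm s$, so $(\D,\Z)$ solves $(P_0)$. Since $G$ is concave and symmetric, its minimum over $\Pi(\bm s)$ is $G(\bm s)$. Thus $(\D,\Z)$ also solves $(P_\psi)$.

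Now suppose that $g$ is not strictly concave. A continuous, strictly midpoint concave function is strictly concave. So there exist $0\le t_1<t_2$ with $2g(c/2)\le g(t_1)+g(t_2)$, where $c=t_1+t_2$. The continuous function $H(t)=g(t)+g(c-t)$ satisfies $H(c/2)\le H(t_1)=H(t_2)$. Its minimum over $[t_1,t_2]$ is therefore attained at some $t^*\in(t_1,t_2)$.

Take $r=2$ and $\bm s=(c,0)$, so that $N=1$. Then $(t^*,c-t^*)$ is a local minimizer of $G$ on $\Pi(\bm s)$ with two nonzero entries. By Lemma \ref{lem:poly}, it equals $\bm y(\Z)$ for a feasible pair. Since $\Z\mapsto\bm y(\Z)$ is continuous, this pair is a spurious local minimizer of $(P_\psi)$.
\end{proof}

\section{Proof of Theorem \ref{thm:ltd}}\label{app:ltd}
Only feasible points at which $R$ is finite need to be considered. Let $\tau=\alpha$ for model \eqref{eq:ltd} and $\tau=\beta$ for model \eqref{eq:split}. Call a feasible point \emph{separated} if no lateral slice of $\Z$ has norm in $(0,\tau)$.

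\begin{proof}
$(i)$ Sufficiency. The relaxed and unrelaxed objectives agree at separated points. It suffices to show that, for each of the two objectives, every other point is strictly improved by a separated one. Both problems are then equivalent to their common restriction to separated points. The unrelaxed objective corresponds to the penalty equal to $1$ on $(0,\infty)$, which also satisfies \eqref{eq:c1} and \eqref{eq:c2}. So one argument covers both objectives.

Fix a feasible point, put $x_j=\|\Z(:,j,:)\|$, and assume that $J=\{j:0<x_j<\tau\}$ is nonempty.

For model \eqref{eq:ltd}, obtain $\Z'$ by setting the slices in $J$ to zero, and let $\E'=\E+\D*(\Z-\Z')^T$. The new point is feasible and separated. By the Cauchy--Schwarz inequality, $\|\cdot\|_{11\phi}$ is Lipschitz with constant $\sqrt{n_1n_2}$. Also $\|\E'-\E\|=\|\Z-\Z'\|\le\sum_{j\in J}x_j$. Hence the objective changes by at most
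\[
\lambda_5\sqrt{n_1n_2}\sum_{j\in J}x_j-\lambda_4\sum_{j\in J}\psi(x_j)=\lambda_4\sum_{j\in J}\big(x_j/\alpha-\psi(x_j)\big)<0 .
\]

For model \eqref{eq:split}, put $\W=(\mC-\E)^T*\D$. Since $\D^T*\D=\I$,
\[
\|\mC-\E-\D*\Z^T\|^2=\|\mC-\E\|^2-\|\W\|^2+\|\Z-\W\|^2 .
\]
Up to terms independent of $\Z$, the objective is thus $\lambda_4\sum_j\eta_j$, where
\[
\eta_j=\psi(x_j)+\beta^{-2}\|\Z(:,j,:)-\W(:,j,:)\|^2 .
\]
For $j\in J$, put $u=x_j/\beta\in(0,1)$ and $w=\|\W(:,j,:)\|/\beta$. By \eqref{eq:c2},
\[
\eta_j>2u-u^2+(u-w)^2=w^2+2u(1-w).
\]
If $w\le1$, the right-hand side is at least $w^2$, which is the cost of the zero slice. If $w>1$, it is at least $w^2+2(1-w)\ge1$, and $1$ is the cost of the slice $\W(:,j,:)$, whose norm exceeds $\beta$. Making the corresponding replacement for each $j\in J$ gives a separated point with a strictly smaller objective.

$(ii)$ Necessity. For $x>0$, let $\mC_x$ have all entries of its first frontal slice equal to $x/\sqrt{n_1n_2}$ and all other entries zero. It has tubal rank one, and $\sigma_1(\mC_x)=x$. By Lemma \ref{lem:poly}, $\mC_x=\D_x*\Z_x^T$, where $\D_x^T*\D_x=\I$ and $\Z_x$ has a single nonzero lateral slice, of norm $x$. The choice $R=\delta_{\{\mC_x\}}$ fixes $\mC=\mC_x$. In both unrelaxed models, every point with $\Z\ne0$ then costs at least $\lambda_4$, and $(\D,\Z,\E)=(\D_x,\Z_x,0)$ costs exactly $\lambda_4$.

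In model \eqref{eq:ltd}, the points with $\Z=0$ cost $\min\{\lambda_4x/\alpha,\ n_1n_2\lambda_5\}$. Since $\lambda_4\le n_1n_2\lambda_5$, the unrelaxed optimal value is $\lambda_4\min\{x/\alpha,1\}$. For $x\ge\alpha$, the point $(\D_x,\Z_x,0)$ is optimal, so equivalence forces $\psi(x)=1$. For $x<\alpha$ it is not optimal, so equivalence forces $\psi(x)>x/\alpha$. This is \eqref{eq:c1}.

In model \eqref{eq:split}, put $c=\beta/\sqrt{n_1n_2}$. The side condition says that $\lambda_5\ge\lambda_6c^2/2$ and $\lambda_5\ge\lambda_6c$. Let $x\ge\beta$ and $\Z=0$. Every tube of $\mC_x$ has norm at least $c$, so a pixel with $\|\E(i,j,:)\|=\varepsilon$ costs at least
\[
\lambda_5\min\{\varepsilon,1\}+\frac{\lambda_6}{2}\max\{c-\varepsilon,0\}^2 .
\]
For $\varepsilon\ge1$, this is at least $\lambda_5\ge\lambda_6c^2/2$. For $\varepsilon<1$, it is at least $\lambda_6c\varepsilon+\frac{\lambda_6}{2}\max\{c-\varepsilon,0\}^2\ge\lambda_6c^2/2$. Summing over the pixels shows that the total cost is at least $n_1n_2\lambda_6c^2/2=\lambda_4$. Thus, for $x\ge\beta$, the unrelaxed optimal value is $\lambda_4$ and is attained at $(\D_x,\Z_x,0)$. Equivalence forces $\psi(x)=1$.

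Finally, take $R=\delta_{\{\mC_\beta\}}$ and $0<x<\beta$. The point $(\D_x,\Z_x,0)$ has unrelaxed cost $\lambda_4+\frac{\lambda_6}{2}(\beta-x)^2>\lambda_4$, so it is not optimal. Equivalence therefore forces
\[
\lambda_4\psi(x)+\frac{\lambda_6}{2}(\beta-x)^2>\lambda_4,
\]
that is, $\psi(x)>1-(1-x/\beta)^2$. This is \eqref{eq:c2}.
\end{proof}

\end{document}
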